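# Tight Minimax Regret Bounds for Batched Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batched multi-armed bandits, a learner makes $T$ pulls on $K$ arms and sees the rewards only at the end of each of $M$ batches. The polynomial order of the minimax regret is known (Perchet et al. [Ann. Stat.'16]; Gao et al. [NeurIPS'19]). However, the known upper bounds lose logarithmic factors in $K$ and $T$, and the lower bound loses a factor of $M^2$ when the batch sizes may depend on the data.

We determine the minimax regret up to universal constants for all $K$, $M$ and $T$. The lower bound allows data-dependent batch sizes, while the algorithm fixes them in advance. The rate is given by a short recursion. When $T/K\ge \ln^{2^M}(eK)$, it equals
$$\Theta\Big(K\log K\cdot\big(T/(K\log K)\big)^{1/(2-2^{1-M})}\Big),$$
so no $\log T$ factor is needed, while a $\log K$ factor is unavoidable. We also show that $\Theta\big(\log\log(T/K)\cdot\max\{1,\log^*K-\log^*(T/K)\}\big)$ batches are necessary and sufficient for $O(\sqrt{KT})$ regret.

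## 1 Introduction

The stochastic multi-armed bandit is a basic model of learning by experiment [Rob52]. A learner pulls one of $K$ arms in each of $T$ trials, and its regret is the expected reward lost relative to the best arm. When each reward is seen immediately, the minimax regret for $T\ge K$ is $\Theta(\sqrt{KT})$ [ACFS02, AB09].

Many experiments cannot react this quickly. A clinical trial, for instance, treats a whole cohort before any outcome is known. The *batched* model of Perchet, Rigollet, Chassang and Snowberg [PRCS16] captures this by splitting the trials into $M$ batches, each planned using only the rewards of earlier batches. The endpoints of the batches form the *grid*. The grid is *static* if it is fixed in advance, and *adaptive* if each endpoint may depend on earlier rewards.

Write $\beta_M=1/(2-2^{1-M})$. For two arms and static grids, [PRCS16] showed that the minimax regret is $T^{\beta_M}$ up to a logarithmic factor. Gao, Han, Ren and Zhou [GHRZ19] treated $K$ arms up to $\mathrm{polylog}(K,T)$ factors. They also proved a lower bound for adaptive grids, which is weaker than their static one by a factor of $M^2$. These results leave open which logarithmic factors are necessary, and whether an adaptive grid helps by more than a constant. As far as we know, the exact order was open even for two arms and three batches.

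**Our Contributions.** We settle both questions. Section 1.2 defines a quantity $\Phi(K,M,T)$ by an $M$-step recursion. Every policy with an adaptive grid has worst-case regret $\Omega(\Phi)$ (Theorem 1), and some policy with a static grid has regret $O(\Phi)$ (Theorem 2). The constants are universal, and there is no restriction on the parameters. In particular, adaptive grids gain at most a constant factor.

Solving the recursion gives the following consequences (Theorems 3 and 4).

- For a bounded number of arms, the minimax regret is $\Theta(T^{\beta_M})$, uniformly in $M$.
- If $T/K\ge\ln^{2^M}(eK)$, it is $\Theta\big((K\log K)^{1-\beta_M}T^{\beta_M}\big)$. For three batches, this is $(K\log K)^{3/7}T^{4/7}$.
- Regret $O(\sqrt{KT})$ takes $\Theta\big(\log\log(T/K)\cdot\max\{1,\log^*K-\log^*(T/K)\}\big)$ batches.

**Our techniques.** Both bounds use a system of summable weights on the batches, which removes all losses in $M$. The lower bound is a truncated second-moment argument, with a separate quota of pulls per arm for each batch.

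For the upper bound, the difficulty is that eliminating the best arm early is very costly. The usual protection is a confidence level depending on $T$, which introduces a $\log T$ factor. We instead run several elimination procedures side by side, with shrinking budgets and growing safety margins. They share lower confidence bounds, so a cautious procedure can take over when a bolder one loses the best arm.

### 1.1 Related Work

The closest works are [PRCS16, GHRZ19]. The latter allows gaps up to $\sqrt K$, whereas our means lie in $[0,1]$; for bounded $K$ the conventions agree up to constants. Our lower bound starts from their device of considering the first batch that passes a prescribed endpoint.

Cesa-Bianchi, Dekel and Shamir [CDS13] showed that $O(\log\log T)$ stages give $\tilde O(\sqrt T)$ regret. For the related model with a switching budget, Simchi-Levi and Xu [SX23] found the dependence on $K$ and $T$ up to logarithmic factors. Gap-dependent batched regret is studied in [EKMM21, JTX+21], and joint limits on batches and memory in [HLZH26]. Gan [Gan26] recently found the exact order for adversarial bandits with switching costs.

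Iterated logarithms are familiar from pure exploration with few rounds, where Agarwal, Agarwal, Assadi and Khanna [AAAK17] proved matching bounds; see also [JSXC19]. We use their aggressive elimination as a subroutine. We also use a technique of Wang [Wan23] from streaming bandits: bounding the failure probability at every multiple of the target accuracy gives an expected regret bound with no extra logarithm. Truncated second moments are a standard tool in sparse signal detection [IS03].

### 1.2 Preliminaries

**Batched bandits.** There are $K\ge2$ arms. Arm $a$ yields independent $1$-sub-Gaussian rewards with mean $\mu_a\in[0,1]$, and $\mu^*=\max_a\mu_a$. A policy may be randomized. At the start of batch $i$, it chooses the endpoint $T_i$ and the arms for trials $T_{i-1}+1,\dots,T_i$. Here $0=T_0\le\dots\le T_M=T$, so empty batches are allowed.

**Regret.** The expected regret is $\mathbb E[R_T]=\mathbb E\sum_{t\le T}(\mu^*-\mu_{a_t})$, where $a_t$ is the arm pulled in trial $t$. Unless stated otherwise, all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

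**The rate $\Phi$.** Let $L=\ln(eK)>1$. For $x_1,\dots,x_j\ge0$, define the *tower*
$$\mathrm{Tw}()=0,\qquad \mathrm{Tw}(x_1,\dots,x_j)=x_j\exp\big(\mathrm{Tw}(x_1,\dots,x_{j-1})\big).$$
Given $R>0$, set $\gamma_1=1$ and $t_1=R$. For $j\ge2$, define $\delta_j>0$, $\gamma_j$ and $t_j$ by
$$\mathrm{Tw}\Big(\frac{t_1\delta_j^2}{K},\dots,\frac{t_{j-1}\delta_j^2}{K}\Big)=L,\qquad \gamma_j=\min\{1,\delta_j\},\qquad t_j=\frac R{\gamma_j}.\tag{1}$$
Then $\Phi(K,M,T)$ is the unique $R$ for which $t_M=T$. Lemma A.1 shows that it is well defined and that $t_1\le t_2\le\cdots$.

For intuition, suppose one arm beats the others by $\delta$, and the candidates have been narrowed to an $e^{-\ell}$ fraction of the arms. Then $t$ more pulls narrow them to a fraction of about $\exp(-t\delta^2e^{\ell}/K)$. So $\delta_j$ is the smallest advantage that can be located before batch $j$, and $t_j$ is the longest that batch can be under a regret budget $R$.

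**Weights on the batches.** Both proofs use the following lemma.

**Lemma 1.1.** *Let $s(j)\in\{0,\dots,j-1\}$ for $2\le j\le M$. Define $w_M=1$ and, for $i=M-1,\dots,1$,*
$$w_i=\sum_{j>i:\ s(j)\le i}4^{-(i-s(j)+1)}\,w_j .$$
*Then $0<w_i\le1$ for all $i$, and $\sum_iw_i\le 3/2$.*

*Proof.* The term $j=i+1$ is always present, so $w_i>0$. Each $w_j$ contributes at most $w_j\sum_{k\ge1}4^{-k}=w_j/3$ in total to the other weights. Hence $\sum_iw_i\le1+\frac13\sum_iw_i$, which gives $\sum_iw_i\le3/2$. It follows that $w_i\le1/2$ for $i<M$. ∎

The remaining elementary facts are in Appendix A.

## 2 The Tight Regret Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ such that, for all $K\ge2$ and $M,T\ge1$, every $M$-batch policy has*
$$\mathbb E[R_T]\ge c\cdot\Phi(K,M,T)$$
*on some instance with Bernoulli rewards. This holds even if the grid is adaptive.*

### Proof of Theorem 1

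Take the sequences (1) for $R=\Phi(K,M,T)$, and put $t_0=0$. For $j\ge2$, let $s(j)$ be the largest $i\in\{0,\dots,j-1\}$ with $t_i\delta_j^2\le K$. Let $w_i$ be the weights of Lemma 1.1. Set $\theta_0=0$ and $\theta_i=t_i/w_i^6$ for $i\ge1$.

Since $T_M=T=\theta_M$, the events
$$\mathcal E_j=\{T_i<\theta_i\text{ for all }1\le i<j,\ \text{ and } T_j\ge\theta_j\},\qquad j=1,\dots,M,$$
partition the sample space. Let $P_0$ be the law of the run when all arms are Bernoulli$(1/2)$. By Lemma 1.1, some $j$ has $P_0(\mathcal E_j)\ge\frac23w_j$. Fix this $j$, and write $\mathcal E=\mathcal E_j$ and $w=w_j$. Let $\eta\in(0,1/2]$ be a small universal constant, chosen below.

> **A hard distribution for the given policy**
>
> 1. Set $\Delta=\eta w^5\gamma_j$, and draw an arm $a$ uniformly at random.
> 2. Arm $a$ is Bernoulli$\big(\frac{1+\Delta}2\big)$, and all other arms are Bernoulli$(1/2)$. Let $P_a$ be the law of the run on this instance.

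Let $\hat a$ be the arm pulled most often in the first $j$ batches. Both $\mathcal E$ and $\hat a$ are determined by the policy's random seed and the rewards of the first $j-1$ batches. We will show that
$$\frac1K\sum_aP_a(\mathcal E,\ \hat a\ne a)\ge\frac w4.\tag{2}$$
If $j=1$, no rewards are involved, and the left side equals $(1-1/K)P_0(\mathcal E)\ge w/3$. So assume $j\ge2$.

**Stages and quotas.** Write $s=s(j)$ and $d=j-1-s$. Stage $0$ consists of batches $1,\dots,s$. For $1\le k\le d$, stage $k$ is batch $s+k$. For $0\le k\le d$, put
$$x_k=\frac{t_{s+k}\delta_j^2}K,\qquad \ell_k=\mathrm{Tw}\Big(\frac{t_1\delta_j^2}K,\dots,\frac{t_{s+k}\delta_j^2}K\Big).$$
Then $x_0\le1$ and $\ell_d=L$. For $k\ge1$ we have $x_k>1$, so $\ell_k=x_ke^{\ell_{k-1}}\ge e^{\ell_{k-1}}$. It follows that $\ell_k\ge2^{k-1}$ for $k\ge1$.

Let $\kappa=\eta w^2$, and define the quotas
$$Q_0=\kappa/\Delta^2,\qquad Q_k=\kappa\ell_k/\Delta^2\quad(1\le k\le d).$$
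They are nondecreasing, and $Q_d\Delta^2\le\kappa L$. An arm *overflows at stage $k$* if it is pulled more than $Q_k$ times in stages $0,\dots,k$ together.

We *count* pulls as follows. In stage $0$, count the first $\lfloor Q_0\rfloor$ pulls of each arm. In stage $k\ge1$, count the pulls of an arm if it overflows at none of the stages $0,\dots,k$. Whether a pull is counted is known before its reward is drawn.

Let $\Lambda_{a,k}$ be the product of $1+\Delta(2X-1)$ over the counted rewards $X$ of arm $a$ through stage $k$, and let $\Lambda_a=\Lambda_{a,d}$. At most $Q_k$ pulls of an arm are counted through stage $k$. So Lemma A.2 gives
$$\mathbb E_0\Lambda_a=1,\qquad \mathbb E_0\Lambda_a\Lambda_b=1\ \ (a\ne b),\qquad \mathbb E_0\Lambda_{a,k}^2\le e^{Q_k\Delta^2}.\tag{3}$$

If arm $a$ never overflows, then $\Lambda_a$ is the likelihood ratio $dP_a/dP_0$ of the first $j-1$ batches. Let $\mathcal O_{a,k}$ be the event that arm $a$ first overflows at stage $k$. The left side of (2) is therefore at least
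$$\underbrace{\mathbb E_0\Big[\frac{\mathbf 1_{\mathcal E}}K\sum_{a\ne\hat a}\Lambda_a\Big]}_{I}\ -\ \sum_{k=0}^d\underbrace{\mathbb E_0\Big[\frac{\mathbf 1_{\mathcal E}}K\sum_a\Lambda_a\mathbf 1_{\mathcal O_{a,k}}\Big]}_{J_k}.$$

**The main term.** By convexity, $e^{\kappa L}-1\le\kappa(e^L-1)\le e\kappa K$. By (3), the variables $\Lambda_a-1$ are orthogonal and $\sum_a\mathbb E_0(\Lambda_a-1)^2\le e\kappa K^2$. Hence both $\mathbb E_0|\sum_a(\Lambda_a-1)|$ and $\mathbb E_0|\Lambda_{\hat a}-1|$ are at most $K\sqrt{e\kappa}$. Now
$$\sum_{a\ne\hat a}\Lambda_a=K-1+\sum_a(\Lambda_a-1)-(\Lambda_{\hat a}-1),$$
so
$$I\ge(1-1/K)P_0(\mathcal E)-2\sqrt{e\kappa}\ge w/3-2\sqrt{e\kappa}.$$

**The overflow terms.** On $\mathcal E$, at most $\theta_{s+k}/Q_k$ arms overflow at stage $k$. The definition of the weights gives $\theta_{s+k}\le4^{6(k+1)}w^{-6}t_{s+k}$. Also $\Delta^2\le\kappa^2w^6\delta_j^2$. With the convention $\ell_{-1}=0$, these imply
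$$\frac{\theta_{s+k}}{KQ_k}\le 4^{6(k+1)}\frac{\kappa^2x_k}{Q_k\Delta^2}\le4^{6(k+1)}\kappa\,e^{-\ell_{k-1}}.$$

On $\mathcal O_{a,k}$ we have $\Lambda_a=\Lambda_{a,\max\{k-1,0\}}$. By (3) and $\kappa\le1/2$, the latter variable has second moment at most $e^{1+\ell_{k-1}/2}$. Applying Cauchy–Schwarz over the run and the uniform choice of $a$ gives
$$J_k\le\sqrt{e\kappa}\cdot64^{k+1}e^{-\ell_{k-1}/4}.$$
Since $\ell_k\ge2^{k-1}$ for $k\ge1$, we get $\sum_kJ_k=O(\sqrt\kappa)$.

**Completing the proof.** The left side of (2) is at least $w/3-O(\sqrt\eta\,w)$. So (2) holds when $\eta$ is a small enough constant.

On $\mathcal E\cap\{\hat a\neq a\}$, arm $a$ receives at most half of the first $T_j\ge\theta_j$ pulls. Under $P_a$, every other pull costs $\Delta/2$. The regret averaged over $a$ is thus at least
$$\frac w4\cdot\frac\Delta2\cdot\frac{\theta_j}2=\frac\eta{16}\gamma_jt_j=\frac\eta{16}\,\Phi(K,M,T).\qquad∎$$

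**Remark 1.** The proof uses only that a single pull has a likelihood ratio with second moment at most $e^{\Delta^2}$. It therefore also applies to Gaussian rewards with unit variance.

## 3 The Tight Expected Regret Upper Bound

**Theorem 2.** *There is a universal constant $C$ such that, for all $K\ge2$ and $M,T\ge1$, some $M$-batch policy with a static grid has*
$$\mathbb E[R_T]\le C\cdot\Phi(K,M,T)$$
*on every instance.*

The algorithm keeps a *leader*, which receives all pulls not needed for exploration. New leaders are found by *jobs*, each of which runs over several consecutive batches. We first describe the algorithm. We then bound its exploration and the error of its leaders.

### 3.1 The algorithm

Take the sequences (1) for $R=\Phi(K,M,T)$. In this section, let $s(j)$ be the smallest $i\in\{1,\dots,j-1\}$ with $t_i\delta_j^2>K/e$. It exists by Lemma A.1(i), because $L>1$. Let $w_j$ be the weights of Lemma 1.1 for this choice of $s$.

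> **Parameter Set**
>
> - Let $\varepsilon_j=\gamma_j/w_j^3$. Call $j$ a *record* if $\varepsilon_j<\varepsilon_i$ for all $i<j$. In particular, $1$ is a record.
> - For $m=0,1,2,\dots$, let $\rho_{j,m}=8^m\varepsilon_j$ and $z_{j,m}=2^{m+1}/w_j$.
> - A *job* is a pair $(j,m)$ where $j$ is a record and $\rho_{j,m}<1$. This forces $j\ge2$ and $\gamma_j=\delta_j$.
> - For a job $(j,m)$ and $0\le k\le j-s(j)$, let $\ell_k=\mathrm{Tw}\big(t_1\delta_j^2/K,\dots,t_{s(j)+k-1}\delta_j^2/K\big)$. For $k\ge1$, let
> $$h_k=2\ell_k+16k,\qquad g_k=h_k+k+z_{j,m},\qquad \alpha_k=2^{-k}\rho_{j,m}/8,\qquad n_k=\lceil 2g_k/\alpha_k^2\rceil.$$
> - Let $f$ be the least $k\ge1$ with $h_k\ge\ln K$. Put $K_0=K$, and $K_k=\lceil Ke^{-h_k}\rceil$ for $1\le k<f$.
> - The job has steps $k=1,\dots,f$. Step $k$ takes place in batch $s(j)+k-1$.

We have $\ell_0\le1$ by Lemma A.1(i), and $\ell_k>1/e$ for $k\ge1$. Since $\ell_{j-s(j)}=L$, we also have $f\le j-s(j)$. So job $(j,m)$ finishes before batch $j$ starts.

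> **Hedged Aggressive Elimination**
>
> Keep an active set $A_m$ for each $m$, and a shortlist $S$ for each job. All of these start as $[K]$.
>
> The length of batch $i<M$ is the sum of $2K_{k-1}n_k$ over the steps that take place in it. Batch $M$ contains all remaining trials. The run is cut off when it reaches $T$ pulls.
>
> In batch $i=1,\dots,M$:
>
> 1. If $i$ is a record:
>    - Let $\nu_i$ be the largest score issued by any job $(i,m)$, and make the arm with that score the leader. If there is no positive score, set $\nu_i=0$ and make arm $1$ the leader.
>    - For each job $(i,m)$, apply its *test*: remove from $A_m$ every arm whose test mean is below $\nu_i-\rho_{i,m}$.
> 2. For each job $(j,m)$ whose step $k$ takes place in this batch:
>    - Pull each arm $a\in S\cap A_m$ exactly $n_k$ times, and let $\hat\mu_a$ be the average reward.
>    - If $k=1$, pull each of these arms another $n_1$ times. Store the average as its *test mean* $\tilde\mu_a$.
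>    - If $k<f$, replace $S$ after the batch by the $K_k$ pulled arms with the largest $\hat\mu_a$, or by all pulled arms if there are fewer.
>    - If $k=f$, issue the *score* $\hat\mu_a-\alpha_f$ for each pulled arm.
> 3. Give all other pulls of the batch to the leader.

The grid is static. Since $A_m$ only shrinks, every arm facing a test has a test mean. Cutting off the run cannot increase its regret, so we analyze the uncut run and give batch $M$ length $T$.

For the analysis, draw all averages $\hat\mu_a$ and $\tilde\mu_a$ in advance, independently for every job, step and arm, whether or not the arm is pulled. The test means of job $(i,m)$ are first used at the start of batch $i$. They are therefore independent of everything the algorithm decides before that moment.

By the sub-Gaussian tail bound, an average in step $k$ satisfies, for either sign and every $y\ge0$,
$$\Pr\big(\pm(\hat\mu_a-\mu_a)>y\big)\le\exp(-g_ky^2/\alpha_k^2).\tag{4}$$
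Test means satisfy (4) with $k=1$, and their variance is at most $1/n_1\le\rho_{j,m}^2$.

### 3.2 Bounding the number of arm pulls

Define the *load* of step $k$ of a job as $n_k\sqrt{KK_{k-1}}$. The step contributes at most twice its load to the length of its batch.

**Lemma 3.1.** *Fix $i$ and $m$. The steps of all jobs $(j,m)$ that take place in batch $i$ have total load $O(32^{-m}w_i^4t_i)$.*

*Proof.* Consider step $k=i-s(j)+1$ of job $(j,m)$, and let $u=2^{-m}w_j\le1$. Then $\rho_{j,m}=\delta_j/u^3$. Since $\ell_k>1/e$, we have $g_k=O(k\ell_k/u)$. Also $\ell_k=(t_i\delta_j^2/K)e^{\ell_{k-1}}$. Therefore
$$n_k\le\frac{4g_k}{\alpha_k^2}=O\Big(k4^ku^5\cdot\frac{t_i\,e^{\ell_{k-1}}}K\Big).$$

Next, we claim that $\sqrt{KK_{k-1}}\le eK\exp(-\ell_{k-1}-8(k-1))$. For $k=1$, this holds because $\ell_0\le1$. For $k\ge2$, we have $h_{k-1}<\ln K$, so $K_{k-1}\le2Ke^{-h_{k-1}}$, and the claim follows.

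Since $k4^ke^{-8k}\le256^{-k}$, the load of the step is $O\big(32^{-m}(4^{-k}w_j)^4t_i\big)$. The numbers $4^{-k}w_j$ for different $j$ are distinct terms of the sum defining $w_i$. So their fourth powers add up to at most $w_i^4$. ∎

### 3.3 The quality of the leader

For a record $j$, let $U_j=(\mu^*-\nu_j)^+$. Let $V_j\ge0$ be the largest amount by which a score issued by any job $(j,m)$ exceeds the mean of its arm, with $V_j=0$ if none does. Then
$$\nu_j\le\mu^*+V_j,\qquad \mu^*-\mu_{\text{leader chosen in batch }j}\le U_j+V_j.\tag{5}$$

We first show that scores are rarely much too high, whatever happened in earlier batches.

**Lemma 3.2.** *For every record $j$, we have $\mathbb EV_j=O(\varepsilon_j)$. For every $m\ge0$, we also have $\Pr(V_j>\rho_{j,m}/2)\le2e^{-z_{j,m}}$.*

*Proof.* Consider a job $(j,m')$. Its last step has $g_f\ge\ln K+z_{j,m'}$ and $\alpha_f\le\rho_{j,m'}/2$. By (4) and a union bound, the probability that one of its scores exceeds the mean of its arm by more than $y\ge0$ is at most
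$$K\exp\big(-g_f(1+y/\alpha_f)^2\big)\le\exp\big(-z_{j,m'}(1+2y/\rho_{j,m'})^2\big).\tag{6}$$
Integrating over $y$ and summing over $m'$ gives
$$\mathbb EV_j\le\sum_{m'\ge0}\rho_{j,m'}e^{-z_{j,m'}}\le\varepsilon_j\sum_{m'\ge0}8^{m'}e^{-2^{m'+1}}=O(\varepsilon_j).$$

Now take $y=\rho_{j,m}/2$. The right side of (6) becomes $\exp\big(-z_{j,m}2^{m'-m}(1+8^{m-m'})^2\big)$, which is at most $\exp(-z_{j,m}2^{|m-m'|})$. Since $z_{j,m}\ge2$, these bounds sum over $m'$ to at most $2e^{-z_{j,m}}$. ∎

Next we show that some score is close to $\mu^*$. As in [Wan23], we bound the failure probability at every scale and then sum.

**Lemma 3.3.** *For every record $j$ and every $m\ge0$, we have $\Pr(U_j>\rho_{j,m})=O(16^{-m})$. Consequently, $\mathbb EU_j=O(\varepsilon_j)$.*

*Proof.* If $(j,m)$ is not a job, then $U_j\le1\le\rho_{j,m}$. Otherwise, let $S$ be the current shortlist of this job. Call the arm of largest mean in $S\cap A_m$ the *champion*, breaking ties by index. Initially, the champion has mean $\mu^*$.

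Until the job ends, the champion can change only in a step of this job, or in the test of a job $(i,m)$ with $i<j$. We define the following bad events, as long as a champion $b$ exists.

- *At the test of a job $(i,m)$ with $i<j$:* either $V_i>\rho_{i,m}/2$, or $\tilde\mu_b<\mu_b-\rho_{i,m}/4$. The champion is independent of these test means. By Lemma 3.2 and (4), the probability is at most $3e^{-z_{i,m}}$.
- *At step $k$ of job $(j,m)$:* either $\hat\mu_b<\mu_b-\alpha_k$, or $k<f$ and at least $K_k$ arms have $\hat\mu_a>\mu_a+\alpha_k$. By (4), the first event has probability at most $e^{-g_k}$. By Markov's inequality, the second has probability at most $Ke^{-g_k}/K_k$. The sum is at most $2e^{-k-z_{j,m}}$.

Using $e^{-z}\le24/z^4$ and Lemma 1.1, the total probability of a bad event is at most
$$3\sum_{i\le j}e^{-z_{i,m}}=O\Big(16^{-m}\sum_iw_i^4\Big)=O(16^{-m}).$$

Suppose no bad event occurs. We show by induction over time that, after $k$ steps, a champion exists and its gap to $\mu^*$ is at most $2(\alpha_1+\dots+\alpha_k)\le\rho_{j,m}/4$.

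At the test of a job $(i,m)$ with $i<j$, we have $\rho_{j,m}<\rho_{i,m}$, because $j$ is a record. By (5),
$$\tilde\mu_b\ge\mu^*-\rho_{i,m}/2\ge\nu_i-\rho_{i,m}.$$
So the champion passes the test.

At a step $k<f$, either $b$ is kept, or all $K_k$ kept arms have $\hat\mu_a\ge\mu_b-\alpha_k$. In the second case, one of them has $\hat\mu_a\le\mu_a+\alpha_k$, and hence $\mu_a\ge\mu_b-2\alpha_k$. This completes the induction.

In step $f$, the champion receives a score of at least $\mu_b-2\alpha_f\ge\mu^*-\rho_{j,m}/4$. This proves the tail bound. Finally,
$$\mathbb EU_j\le\rho_{j,0}+\sum_{m\ge0}\rho_{j,m+1}\Pr(U_j>\rho_{j,m})=O\Big(\varepsilon_j\sum_{m\ge0}8^m16^{-m}\Big)=O(\varepsilon_j).\qquad∎$$

### 3.4 Proof of Theorem 2

Fix a batch $i$, and let $p$ be the last record with $p\le i$. Then $\varepsilon_p\le\varepsilon_i$. By (5) and Lemmas 3.2 and 3.3, the leader in batch $i$ has expected gap $O(\varepsilon_i)$. In particular, batch $M$, which contains only pulls of the leader, costs $O(T\varepsilon_M)=O(t_M\gamma_M)=O(R)$.

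Now let $i<M$, and consider step $k$ of a job $(j,m)$ in this batch. We claim that its expected regret is $O(8^m\varepsilon_i)$ times its load.

If $(p,m)$ is not a job, the claim is immediate, because every gap is at most $1\le\rho_{p,m}\le8^m\varepsilon_i$. Otherwise, every arm $a\in A_m$ has passed the test of job $(p,m)$. With the test means of that job,
$$\mu^*-\mu_a\le U_p+\rho_{p,m}+|\tilde\mu_a-\mu_a|.$$
The step pulls at most $K_{k-1}$ such arms, each at most $2n_k$ times. By Cauchy–Schwarz, its regret is at most
$$2n_k\bigg(K_{k-1}(U_p+\rho_{p,m})+\sqrt{K_{k-1}\sum_{a\in[K]}(\tilde\mu_a-\mu_a)^2}\bigg).$$
The expectation of this is at most $2n_k\sqrt{KK_{k-1}}\,(\mathbb EU_p+2\rho_{p,m})$, which proves the claim.

By Lemma 3.1, batch $i$ has length $O(w_i^4t_i)$. Its expected regret, including the pulls of the leader, is therefore
$$O\Big(\sum_{m\ge0}32^{-m}8^m\,w_i^4t_i\varepsilon_i\Big)=O(w_it_i\gamma_i)=O(w_iR).$$
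Summing over $i$ with Lemma 1.1 gives $\mathbb E[R_T]=O(R)$. ∎

## 4 Explicit Forms of the Tight Bound

By Theorems 1 and 2, the minimax regret is $\Theta(\Phi)$ for both static and adaptive grids. We now solve the recursion (1) in two regimes.

### 4.1 The regret with few batches

**Theorem 3.** *Let $T\ge K$. The minimax regret is $\Omega(K^{1-\beta_M}T^{\beta_M})$ and $O\big((KL)^{1-\beta_M}T^{\beta_M}\big)$. If $T/K\ge L^{2^M}$, it is $\Theta\big((KL)^{1-\beta_M}T^{\beta_M}\big)$.*

*Proof.* A tower is at least its last argument, so $\delta_j^2\le KL/t_{j-1}$. Thus $t_j\ge R\sqrt{t_{j-1}/(KL)}$. By induction, $t_M/(KL)\ge(R/(KL))^{1/\beta_M}$. This gives $\Phi\le(KL)^{1-\beta_M}T^{\beta_M}$.

For the lower bounds, take $L'=1$ in general, and $L'=L$ if $T/K\ge L^{2^M}$. Put
$$\varphi=\Big(\frac T{KL'}\Big)^{\beta_M}\ge1,\qquad \bar t_j=KL'\varphi^{\,2-2^{1-j}}.$$
Then $\bar t_M=T$. In both cases $\varphi\ge (L')^{2^{M-1}}$, so $\bar t_j/\bar t_{j-1}=\varphi^{2^{1-j}}\ge L'$ for $2\le j\le M$.

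Run (1) with $R=KL'\varphi/e$. We show by induction that $t_j\le\bar t_j$, which is clear for $j=1$. For $j\ge2$, let $\delta=e^{-1}\sqrt{KL'/\bar t_{j-1}}\le1$. Then $t_{j-1}\delta^2/K\le L'/e^2$, and $t_i\delta^2/K\le e^{-2}$ for $i\le j-2$. By Lemma A.1(i), the tower of these numbers is at most $L'/e<L$. Hence $\gamma_j\ge\delta$, and $t_j\le R/\delta=\bar t_j$.

It follows that $t_M\le T$, so $\Phi\ge R=(KL')^{1-\beta_M}T^{\beta_M}/e$. ∎

### 4.2 The number of batches for $O(\sqrt{KT})$ regret

**Theorem 4.** *There is a universal constant $r_0$ with the following property. Fix $r\ge r_0$, and let $N=T/K$ be sufficiently large in terms of $r$. Then the least number of batches that allows worst-case regret at most $r\sqrt{KT}$ is*
$$\Theta\big(\log\log N\cdot\max\{1,\ \log^*K-\log^*N\}\big).$$

*Proof.* Let $E_1(x)=x$ and $E_{k+1}(x)=\exp(E_k(x))$. For $x\ge1$, let $H(x)$ be the least $k\ge1$ with $E_k(x)\ge L$. The function $H$ is nonincreasing and satisfies $H(x)\le H(e^x)+1$. Also $H(N)=\Theta(\max\{1,\log^*K-\log^*N\})$.

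Rewrite (1) in terms of $y_j=R^2/(Kt_j)$. The sequence $y_j$ is nonincreasing, $y_1=R/K$, and
$$y_j=\min\{y_1,\sqrt{B_j}\},\qquad\text{where }\ \mathrm{Tw}(B_j/y_1,\dots,B_j/y_{j-1})=L.$$
Moreover, $\Phi(K,M,T)\le R$ if and only if $y_M\le R^2/(KT)$.

**Sufficiency.** Take $R=2\sqrt{KT}$. Then $y_1=2\sqrt N$, and we need $y_M\le4$. Let $b_k=2^{(4/3)^k}$, and let $k_1=O(\log\log N)$ be the least $k$ with $b_k\ge N$. Then $y_1\le b_{k_1}^2$ and $b_0^2=4$.

Suppose $y_i\le b_k^2$ for some $k\ge1$, and take $B=b_k^3$. Then $B/y_{i'}\ge b_k$ for all $i'\ge i$. So the tower reaches $L$ by index $i+H(b_k)-1$, and
$$y_{i+H(b_k)}\le b_k^{3/2}=b_{k-1}^2.$$
Hence $\Phi\le2\sqrt{KT}$ when $M=1+\sum_{k=1}^{k_1}H(b_k)$.

Since $b_k\ge k$, we have $\exp(\exp(b_k))\ge b_{2k}$, and so $H(b_k)\le H(b_{2k})+2$. Iterating gives $H(b_k)\le H(N)+2\lceil\log_2(k_1/k)\rceil$. The sum over $k$ is therefore $O(k_1H(N))$. By Theorem 2, we may take $r_0=2C$.

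**Necessity.** By Theorem 1, regret at most $r\sqrt{KT}$ requires $\Phi\le R$, where $R=r'\sqrt{KT}$ and $r'=\max\{1,r/c\}$. For large $N$ we have $r'^2<y_1=r'\sqrt N\le N$. Let $M$ be the first index with $y_M\le r'^2$; at least $M$ batches are needed. Put $v=H(6N)$, so that $v\ge H(N)/2$ for large $N$. Set $y_i=y_1$ for $i\le0$.

Fix $2\le j\le M$ and take $B=y_{j-v}/e$. The arguments $B/y_i$ with $i\le j-v$ are at most $1/e$, so their tower is at most $1$. There are at most $v-1$ further arguments with $i<j$, and each is at most $N$. The whole tower is thus at most $F^{(v-1)}(1)$, where $F(x)=Ne^x$ and $F^{(k)}$ is its $k$-th iterate.

For $x\ge\ln(2N)$ we have $2F(x)\le e^{2x}$. By induction, $2F^{(k)}(1)\le E_k(6N)$ for $k\ge1$. By the definition of $v$, the tower is less than $L$; when $v=1$, this holds because it is at most $1$. Hence $B_j>B$, which gives $ey_j\ge\sqrt{ey_{j-v}}$.

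Applying this inequality $q=\lceil(M-1)/v\rceil$ times yields $er'^2\ge(ey_1)^{2^{-q}}$. So $q$ is at least $\log_2\ln N$ minus a constant depending on $r$. For large $N$, we conclude that $M>v(q-1)=\Omega(H(N)\log\log N)$. ∎

## 5 Conclusion

We determined the minimax regret of batched stochastic bandits up to universal constants for every $K$, $M$ and $T$. Static grids are optimal up to a constant factor. The logarithmic factors in the horizon can be removed. The logarithmic factor in the number of arms is necessary when batches are few, and disappears when there are enough of them.

We have not optimized the constants, and those of our algorithm are large. It would be useful to find a simpler policy with the same guarantee. It also remains open whether adaptive grids gain only a constant factor in batched linear bandits.

## A Technical Preliminaries

We use the standard facts that the average $\bar X$ of $n$ independent $1$-sub-Gaussian variables with mean $\mu$ has variance at most $1/n$, and that $\Pr(\pm(\bar X-\mu)>y)\le e^{-ny^2/2}$ for either sign and all $y\ge0$.

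**Lemma A.1.**

*(i) The tower is continuous and nondecreasing in each argument. If all arguments are at most $1/e$, it is at most $1$.*

*(ii) The recursion (1) is well defined, and $t_1\le t_2\le\cdots$.*

*(iii) The map $R\mapsto t_M$ is a continuous increasing bijection of $(0,\infty)$.*

*Proof.* (i) Both claims follow by induction on the number of arguments. For the second, $x\le1/e$ and $\ell\le1$ imply $xe^\ell\le1$.

(ii) For positive $t_i$, the tower in (1) increases strictly and continuously from $0$ to $\infty$ as a function of $\delta_j$. So $\delta_j$ exists and is unique. If $x_1\le\dots\le x_j$, induction gives $\mathrm{Tw}(x_1,\dots,x_j)\ge\mathrm{Tw}(x_1,\dots,x_{j-1})$. Thus, for $j\ge2$, the inequalities $t_1\le\dots\le t_j$ imply $\delta_{j+1}\le\delta_j$ and $t_{j+1}\ge t_j$. The base case $t_2\ge t_1$ holds because $\gamma_2\le1$.

(iii) By induction on $j$, each $\delta_j$ is continuous and nonincreasing in $R$, and each $t_j$ is continuous and strictly increasing. We always have $t_M\ge R$. If $R\le K/e$, then (i) gives $\delta_j>1$ and $t_j=R$ for all $j\ge2$. So the map is onto. ∎

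**Lemma A.2.** *Suppose all arms are Bernoulli$(1/2)$, and reveal the pulls one at a time. Suppose each pull is declared counted or not before its reward is revealed. For $\Delta\in(0,1)$, let $\Lambda_a$ be the product of $1+\Delta(2X-1)$ over the counted rewards $X$ of arm $a$. Then $\mathbb E\Lambda_a=1$, and $\mathbb E\Lambda_a\Lambda_b=1$ for $a\ne b$. If at most $Q$ pulls of arm $a$ are ever counted, then $\mathbb E\Lambda_a^2\le e^{Q\Delta^2}$.*

*Proof.* Given the past, each factor has mean $1$ and second moment $1+\Delta^2$. A pull changes at most one of $\Lambda_a$ and $\Lambda_b$. So the running values of $\Lambda_a$ and $\Lambda_a\Lambda_b$ are martingales with mean $1$. The same holds for $\Lambda_a^2(1+\Delta^2)^{-n}$, where $n$ is the number of counted pulls of arm $a$ so far. Since $n\le Q$, we get $\mathbb E\Lambda_a^2\le(1+\Delta^2)^Q\le e^{Q\Delta^2}$. ∎
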